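# Robust Subspace Clustering in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem of recovering subspaces of dimension at most $d$ from data containing outliers is studied without a statistical model. The subspaces may intersect, the outliers may be adversarial, and the points on each subspace need only be in general position. In this setting random sample consensus (RANSAC) takes time exponential in $d$. To our knowledge, no subexponential algorithm was available even for one hyperplane and one percent outliers. We show that $e^{O(d^{1-c})}$ points and operations suffice to find every such subspace containing a fraction $d^{-c}$ of the data, where $c>0$ is a numerical constant. The only further condition is a bound on numerical precision, met by data of polynomial bit length. The algorithm applies RANSAC inside a neighborhood obtained by repeatedly thresholding inner products. We also give a guarantee under adversarial noise and a consequence for point–hyperplane incidences.

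## 1 Introduction

Many data sets consist of points on a few unknown subspaces, together with points that follow no model. Formally, we are given $N$ unit vectors in $\mathbb R^m$,
$$\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_L\cup\mathcal O,$$
where $\mathcal X_\ell$ lies in a subspace $S_\ell$ of dimension at most $d$ and the outliers $\mathcal O$ lie in none of the $S_\ell$. The task is to find the subspaces, and hence the clusters and the outliers.

Efficient algorithms for this task rely on additional assumptions. Heckel and Bölcskei [1] showed that thresholding-based subspace clustering (TSC), which links each point to the points most correlated with it, succeeds if the inliers are uniformly distributed and the subspaces have small affinity. Their outlier detection result requires random outliers and $d/m\le 1/(6\log N)$. The guarantees for sparse subspace clustering in [2] are of a similar kind.

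Without such assumptions one has RANSAC [3, 4], which draws $d$ points until they all come from one subspace. For a subspace holding a fraction $\alpha$ of the data, this takes about $\alpha^{-d}$ draws. The idea behind TSC suggests drawing the points from a neighborhood of one data point instead. We ask whether this can remove the exponential cost for *arbitrary* data.

**Contributions:** We show that it can. Our algorithm finds every subspace that contains a fraction $\alpha\ge d^{-c}$ of the points, in general position, using $e^{O(d^{1-c})}$ points and operations. It needs no affinity condition, no distributional assumption, and no gap between $d$ and $m$. In particular, it solves a sufficiently overdetermined real linear system in $d$ unknowns in subexponential time when 49% of the equations are adversarial.

The result concerns the complexity of the problem. We take $c=10^{-5}$ without attempting to optimize it, and the algorithm is not meant for practical use.

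**Relation to previous work:** Hardt and Moitra [5] recover a subspace in polynomial time if $\alpha>d/m$ and the data, including the outliers, are in general position. Tyler's estimator has the same threshold [6]. For hyperplanes, this permits an outlier fraction of only $1/m$. For randomly perturbed data, $\alpha$ of order $(d/m)^t$ suffices in time $m^{O(t)}$ [7], which for hyperplanes and a constant outlier fraction is again exponential. The worst-case algorithm in [8] returns a subspace of larger dimension and needs large codimension.

Faster algorithms exist for Gaussian or certifiably anti-concentrated inliers [9, 10], for corruptions at random positions [11], and for few subspaces without outliers [12].

The closest work technically is that of Alman, Patel, and Servedio [13], who learn functions of a few halfspaces in subexponential time. They whiten the data and guess a Gaussian vector weakly correlated with a normal vector, a device also found in [14, 15]. This produces regions whose points are *far from* a hyperplane. We need regions whose points are *on* it, and we have no labels.

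We also use several established ideas: local sampling for RANSAC [16], reweighting to reduce leverage [17], random sign hashes [18], removal of dense caps [19], Fourier reweighting [20], barycentric spanners [21], spectral constraints on discarded points [22], and entropy increments [23].

**Outline of the paper:** Section 2 describes the algorithm. Sections 3 and 4 treat noiseless and noisy data, and Section 5 compares the results with those for other methods. Proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $P_W$ the orthogonal projector onto $W$, and $[N]=\{1,\dots,N\}$. Logarithms are natural and $\mathrm i=\sqrt{-1}$. Throughout, $c=10^{-5}$, the dimensions $d$ and $p$ exceed a sufficiently large numerical constant, and $O(\cdot)$ hides numerical constants. Running times count exact real arithmetic operations, evaluations of elementary functions, eigendecompositions, and random draws.

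## 2 The thresholded RANSAC algorithm

**Thresholded RANSAC (T-RANSAC).** Given $\mathcal X$, a dimension bound $d$, and $\alpha\ge d^{-c}$, set $p=d+1$. Perform Steps 1–3 independently $\lceil e^{d^{1-c}}\rceil$ times, and then Step 4.

**Step 1:** Draw $\Phi\in\mathbb R^{p\times m}$ with i.i.d. standard Gaussian entries and map each point $x$ to $\Phi x/\|\Phi x\|$.

**Step 2:** Apply the neighborhood procedure below to the mapped points, with $\sigma=\exp(-e^{d^c})$, to get $\mathcal Y\subseteq[N]$.

**Step 3:** Draw $d$ indices independently and uniformly from $\mathcal Y$. Record the span of the corresponding original points if it contains at least $\alpha N$ data points.

**Step 4:** Discard each recorded subspace $S$ that shares more than $e^{-d^{1-c}}N$ points with some recorded $S'\not\supseteq S$. Output the remaining distinct subspaces.

### 2.1 The neighborhood procedure

The input consists of points $x_1,\dots,x_N$ in the unit ball of $\mathbb R^p$ and a parameter $\sigma$. Set
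$$Q=p^{1/110},\qquad K=Q^{1/200},\qquad \eta=K^{-20}.$$

The procedure draws a *seed* $J$ uniformly from $[N]$. It maintains a set $\mathcal Y\ni J$ and features $z_j$, $j\in\mathcal Y$, of dimension at most $2p$, with $\|z_j\|^2\le 9p$. Initially $\mathcal Y=[N]$ and $z_j=x_j$. We write $\mathbb E_j$ and $\mathrm P_j$ for averages and proportions over the current $\mathcal Y$, and $\Sigma=\mathbb E_j[z_jz_j^T]$.

To *split by* a function $h$ is to replace $\mathcal Y$ by $\{j\in\mathcal Y:h(j)=h(J)\}$. To *eliminate* a unit vector $u$ is to split by $\lfloor p^2\langle u,z_j\rangle\rfloor$ and then replace each $z_j$ by $z_j-\langle u,z_j\rangle u$.

The procedure repeatedly performs one of the following seven moves, chosen uniformly at random. Unspecified choices follow fixed rules that do not involve $J$.

1. **Stop.** Return $\mathcal Y$.

2. **Whiten.** Set $\kappa_j=1$ and $A=\mathbb E_j[\kappa_jx_jx_j^T]+\sigma^2I$. While some $j$ has $\kappa_jx_j^TA^{-1}x_j>8p$, halve $\kappa_j$ and update $A$. Finally, set $z_j=y_j:=\sqrt{\kappa_j}A^{-1/2}x_j$ and $R=\sigma^2A^{-1}$.

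3. **Hash.** Draw a standard Gaussian vector $(g,g_0)$. Split by the sign of $\langle g,z_j\rangle+g_0(9p-\|z_j\|^2)^{1/2}$.

4. **Threshold.** Repeat the following while some $j'\in\mathcal Y$ has a neighborhood
$$\{j\in\mathcal Y:|\langle z_j,z_{j'}\rangle|\ge pQ^{-40}\}$$
of size at least $e^{-Q^{23}}|\mathcal Y|$. Split by membership in this neighborhood and, if $J$ belongs to it, eliminate $z_{j'}/\|z_{j'}\|$.

5. **Deflate.** Eliminate a top eigenvector of $\Sigma$.

6. **Fourier.** Draw a standard Gaussian vector $g$, and draw $\omega$ uniformly from $\Omega=[0,Q^2]\cap p^{-1}\mathbb Z$. With $\theta=\omega Q^9/\sqrt p$, compute
$$F=\mathbb E_j\big[z_j\exp(\mathrm i\theta\langle g,z_j\rangle+\theta^2\|z_j\|^2/2)\big].$$
Eliminate the vectors of an orthonormal basis of $U=\operatorname{span}\{\operatorname{Re}F,\operatorname{Im}F,\Sigma g\}$.

7. **Trim.** Whiten, and draw $n=\lceil pK^9\rceil$ indices $j_1,\dots,j_n$ independently and uniformly from $\mathcal Y$. For $\mathcal A\subseteq[n]$ put
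$$M_{\mathcal A}=R+\frac1n\sum_{s\notin\mathcal A}y_{j_s}y_{j_s}^T,\qquad \mathcal E_{\mathcal A}=\{u:u^TM_{\mathcal A}u\le2\}.$$
Let $W$ be spanned by the eigenvectors of $M_\emptyset$ with eigenvalue below $1/2$, and let $k=\dim W$. If $k>K^4$, end the move. Otherwise continue as follows.

   (a) Call $\mathcal A$ *admissible* if $|\mathcal A|\le2\eta n$ and $\|M_\emptyset-M_{\mathcal A}\|\le4K^{-5}$. For every admissible $\mathcal A$, take $k$ vectors in $\mathcal E_{\mathcal A}$ that project onto the principal semi-axes of the ellipsoid $P_W\mathcal E_{\mathcal A}$.

   (b) Among all these vectors, choose $u_1,\dots,u_k$ whose projections onto $W$ have the largest absolute determinant.

   (c) Split by membership in $\mathcal G=\{j:\kappa_j=1,\ |\langle u_l,y_j\rangle|\le K^3\text{ for all }l\}$. If $J\in\mathcal G$, set $z_j=(y_j,\langle u_1,y_j\rangle,\dots,\langle u_k,y_j\rangle)$.

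Whitening takes $O(N\log(1/\sigma))$ updates, since $A\succeq\sigma^2I$. There are at most $(n+1)^{2\eta n}$ admissible sets, so exhaustive search in the Trim move examines $e^{O(pK^{-7}\log p)}$ tuples. The other moves take polynomial time, and the expected number of moves is seven.

### 2.2 Why the procedure works

Fix a hyperplane with normal vector $v$, and consider the residuals $\langle v,x_j\rangle$ on $\mathcal Y$. If both inliers and outliers are present, their distribution has an atom at zero and further mass elsewhere, so it is far from Gaussian. Moves 3–6 exploit this. With a suitable sequence of them, *any* linear form of bounded norm in the features becomes approximately Gaussian on the remaining set. This forces inliers and outliers apart.

The obstacle is that the residuals may spread over many orders of magnitude. A few large residuals then dominate the norm of the linear form, and the others are invisible. We show that either other moves already separate residuals of different sizes, or the large residuals dominate only a few directions. In the second case, the Trim move removes their influence.

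Each stage reveals information about the order of magnitude of the seed's residual. There is little such information in total, which bounds the number of correct guesses the procedure must make.

## 3 Performance results for the noiseless case

**Definition 1.** A subspace $S$ of dimension at most $d$ is *$\alpha$-rich* if

1. $S$ contains at least $\alpha N$ data points,
2. no proper subspace of $S$ contains more than $e^{-d^{1-c}}N$ data points, and
3. every data point outside $S$ has distance at least $\Delta=\exp(-e^{d^c}/2)$ from $S$.

Condition 2 holds if the points in $S$ are in general position, meaning that any $\dim S$ of them are linearly independent, and $N\ge de^{d^{1-c}}$.

Condition 3 only limits numerical precision. Suppose the data are normalized integer vectors with $b$-bit entries and $S$ is spanned by data points. Writing distances as ratios of volumes shows that each nonzero distance is at least $(2^b\sqrt m)^{-(d+1)}$. The condition therefore holds whenever $(d+1)(b+\log m)\le e^{d^c}/2$.

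**Theorem 1.** *Let $\mathcal X$ consist of $N$ arbitrary unit vectors in $\mathbb R^m$, and let $\alpha\ge d^{-c}$. T-RANSAC runs in expected time $\operatorname{poly}(N,m)\,e^{O(d^{1-c})}$ and outputs at most $2/\alpha$ subspaces. With probability at least $1-e^{-d}$, the output includes every $\alpha$-rich subspace.*

A list is unavoidable, since adversarial outliers can form rich subspaces of their own. If they do not concentrate on a subspace, we obtain exact clustering and outlier detection.

**Corollary 1.** *Suppose that $S_1,\dots,S_L$ are $\alpha$-rich, with $\alpha\ge d^{-c}$, and that no subspace of dimension at most $d$ contains $\alpha N/2$ or more outliers. With probability at least $1-e^{-d}$, T-RANSAC outputs exactly $S_1,\dots,S_L$. It thus identifies all outliers and correctly assigns every point that lies in exactly one subspace.*

Condition 2 holds here if each $\mathcal X_\ell$ is in general position in $S_\ell$, no $S_\ell$ contains another, and $N\ge Lde^{d^{1-c}}$. The subspaces may intersect in all but one dimension, and neither their number nor their individual dimensions need be known.

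Robust linear regression is the case $L=1$. Suppose that at least 51% of $N\ge de^{d^{1-c}}$ equations $\langle a_j,\beta\rangle=b_j$ hold for some $\beta\in\mathbb R^d$, and that any $d$ of the corresponding $a_j$ are independent. Subject to Condition 3, the graph of $\beta$ is $0.51$-rich for the normalized points $(a_j,b_j)$. By Step 4 it is then the only output. Both sides of the other equations may be chosen adversarially.

## 4 Impact of noise

Theorem 1 rests on the following result, which allows adversarial noise and does not need general position.

**Theorem 2.** *Let $x_1,\dots,x_N$ lie in the unit ball of $\mathbb R^p$, let $\|v\|=1$, and let $\exp(-e^{p^c})\le\sigma\le1/2$. Call $j$ an inlier if $|\langle v,x_j\rangle|\le\sigma$, and suppose there are at least $p^{-c}N$ inliers. With probability at least $e^{-p^{1-2c}}$, the neighborhood procedure returns a set $\mathcal Y$ such that*

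1. *$|\mathcal Y|\ge e^{-p^{1-2c}}N$,*
2. *at least a fraction $p^{-c}/2$ of $\mathcal Y$ consists of inliers, and*
3. *all but a fraction $\eta$ of the $j\in\mathcal Y$ satisfy $|\langle v,x_j\rangle|\le Q\sigma$.*

To estimate $v$, draw $\lceil pK^4\rceil$ points independently and uniformly from $\mathcal Y$, and let $\hat v$ be a unit vector minimizing their mean squared residual.

**Corollary 2.** *Under the assumptions of Theorem 2, with probability at least $e^{-p^{1-c}}$, more than $e^{-p^{1-c}}N$ inliers satisfy $|\langle\hat v,x_j\rangle|\le p^{0.01}\sigma$. Suppose also that, for every unit vector $u\perp v$, at most $e^{-p^{1-c}}N$ inliers satisfy $|\langle u,x_j\rangle|\le\beta$. Then, on the same event,*
$$\sin\angle(\hat v,v)\le2p^{0.01}\sigma/\beta.$$

Subexponentially many repetitions therefore give a list containing such an estimate. Since $\beta$ is typically subexponentially small, the angle bound is useful only for comparably small noise.

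## 5 Comparison with RANSAC and TSC

For fixed $\alpha<1$, RANSAC needs few points and time $e^{\Theta(d)}$. T-RANSAC needs $e^{O(d^{1-c})}$ of both. We claim no improvement for data sets of size polynomial in $d$.

The guarantees of zero clustering error for TSC [1, Theorems 1 and 2] use uniformly distributed points, an affinity condition, and a number of points exponential in $d$. Corollary 1 removes the first two requirements and makes the third subexponential. TSC is, however, far faster, allows more subspaces, and tolerates much stronger random noise.

The improvement over RANSAC reflects a structural property of real point configurations.

**Corollary 3.** *Consider $N$ unit vectors in $\mathbb R^p$ and a finite family of hyperplanes through the origin, each containing at least $p^{-c}N$ of the vectors. Suppose all nonzero point–hyperplane distances are at least $\exp(-e^{p^c}/2)$. Then some subspace contains at least a fraction $e^{-p^{1-c}}$ of the vectors and is contained in at least a fraction $e^{-p^{1-c}}$ of the hyperplanes.*

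For constant incidence density, the general bound of Singer and Sudan [24], which needs no precision condition, is $e^{-O(p)}$. A conjecture of Lovett [25] on sparse low-rank matrices suggests that the right exponent is $\sqrt p$. We do not know whether Theorem 1 holds with that exponent.

Corollary 3 has no analogue over $\mathbb F_2$. There, a subspace containing a fraction $2^{-t}$ of $\mathbb F_2^p$ lies in fewer than $2^t$ of the $2^p-1$ hyperplanes. Thus our argument, unlike the analysis of RANSAC, depends on the geometry of $\mathbb R^p$.

## Appendix A: Proofs of Theorem 1 and the corollaries

**Proof of Theorem 1.** The running time follows from Section 2.1.

Put $\epsilon=e^{-d^{1-c}}$. Of two distinct subspaces, at least one does not contain the other. Hence two output subspaces share at most $\epsilon N$ points, and so do two rich subspaces. If there were $r=\lfloor2/\alpha\rfloor+1$ subspaces of either kind, their union would contain at least $(r\alpha-r^2\epsilon)N>N$ points. So there are at most $2/\alpha$ of each kind. By Condition 2, Step 4 never discards a rich subspace.

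Fix a rich subspace $S$ and one trial. Choose a unit vector $v\perp\Phi S$ depending only on the restriction of $\Phi$ to $S$. Then $\langle v,\Phi x\rangle\sim\mathcal N(0,\operatorname{dist}(x,S)^2)$. Since $\sigma=\Delta^2$, each data point $x\notin S$ satisfies
$$\mathrm P\big[|\langle v,\Phi x\rangle|\le Q\sigma\|\Phi x\|\big]\le dQ\Delta+\mathrm P[\|\Phi x\|>d]\le e^{-2d}.$$
With probability at least $1/2$, this event occurs for at most $e^{-d}N$ points outside $S$.

Condition on such a $\Phi$ and on the event in Theorem 2. At most a fraction $2\eta$ of $\mathcal Y$ then lies outside $S$. Any proper subspace of $S$ contains at most $\epsilon N\le\eta|\mathcal Y|$ points. Each draw in Step 3 therefore has conditional probability at least $1-3\eta$ of lying in $S$ and, unless the earlier draws already span $S$, of enlarging their span.

The trial thus records $S$ with probability at least
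$$\tfrac12e^{-p^{1-2c}}(1-3\eta)^d\ge e^{-3d^{1-2c}}.$$
Independence of the trials and a union bound over the rich subspaces finish the proof. ∎

**Proof of Corollary 1.** On the event in Theorem 1, all $S_\ell$ are output. Any further output shares at most $L\epsilon N\le\alpha N/2$ points with them. It would therefore contain at least $\alpha N/2$ outliers. ∎

**Proof of Corollary 2.** Condition on the event in Theorem 2. With probability at least $(1-\eta)^{\lceil pK^4\rceil}\ge e^{-p/K}$, all drawn points satisfy $|\langle v,x_j\rangle|\le Q\sigma$. Conditionally, they are independent and uniform among such points of $\mathcal Y$.

Their mean squared residual for $\hat v$ is at most $Q^2\sigma^2$, so at most a fraction $K^{-2}$ of them have residual above $KQ\sigma\le p^{0.01}\sigma$. By Lemma 5, with probability at least $1/2$, this is true of only a fraction $O(K^{-2})$ of $\mathcal Y$. At least $p^{-c}|\mathcal Y|/4>e^{-p^{1-c}}N$ inliers remain. The product of the probabilities is at least $e^{-p^{1-c}}$.

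Write $\hat v=v\cos\vartheta+u\sin\vartheta$ with $u\perp v$ and $\|u\|=1$. The remaining inliers satisfy $|\sin\vartheta|\,|\langle u,x_j\rangle|\le2p^{0.01}\sigma$, and one of them has $|\langle u,x_j\rangle|>\beta$. ∎

**Proof of Corollary 3.** Run the procedure with $\sigma=\exp(-e^{p^c})$, and let $V$ be the span of $2p$ independent uniform points of $\mathcal Y$. Fix a hyperplane and condition on the event in Theorem 2. All drawn points lie on the hyperplane with probability at least $(1-\eta)^{2p}$.

Given this, exchangeability shows that a further uniform inlier of $\mathcal Y$ lies outside $V$ with probability at most $p/(2p+1)$. By Markov's inequality, $V$ contains a quarter of the inliers of $\mathcal Y$ with probability at least $1/3$. Altogether, with probability at least $e^{-p^{1-c}}$, the subspace $V$ lies in the hyperplane and contains at least $e^{-p^{1-c}}N$ points. Averaging over the hyperplanes gives the claim. ∎

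## Appendix B: Proof of Theorem 2

We guide the procedure using knowledge of $v$, and then compare the guided run with the actual one.

### B.1 Strategies and their cost

The *transcript* of a run records the moves, the random draws inside them, and the outcomes of the splits. A *strategy* selects the next move, or ends, as a function of the transcript. It may use $v$, and it may change the distribution of the draws inside a move. It has no access to $J$ beyond the transcript.

By induction, $J$ is uniform on the current $\mathcal Y$ given the transcript. In particular, the outcome of a given split has the same conditional law under every strategy.

The *cost* of a strategy is the sum of two terms:

- the expected sum of the relative entropies of its choices with respect to those of the actual procedure, including $\log7$ for selecting each move;
- the expectation of $\log(|\mathcal Y_{\rm initial}|/|\mathcal Y_{\rm final}|)$.

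Costs add when strategies are concatenated. A split contributes the entropy of its outcome to the second term. Thus a Hash move costs $O(1)$, and an elimination contributes at most $3\log p$.

We use two facts repeatedly. First, let $h$ be a function on $[N]$. The expected decrease of the entropy of $h$ on $\mathcal Y$ under a strategy equals the mutual information $\mathrm I$ between $h(J)$ and the transcript. If $\delta$ is the total variation distance between the laws of $h$ on the initial and final sets, Pinsker's inequality gives
$$\mathbb E\delta^2\le\mathrm I/2.\tag{1}$$

Second, let $B$ be a complex symmetric matrix. After $2t$ Hash moves there is a function $X$ of the transcript with
$$\mathbb E[X\mid J]=z_J^TBz_J,\qquad \operatorname{Var}[X\mid J]\le2\nu\|Bz_J\|^2+\nu^2\|B\|_F^2,\qquad\nu=15p/t.\tag{2}$$
To see this, let $s$ be the seed's sign in a Hash move. Given $J$, the vector $\sqrt{9\pi p/2}\,sg$ has mean $z_J$ and second moment matrix $(9\pi p/2)I$. Averaging over two groups of $t$ moves gives conditionally independent unbiased estimates $\hat z,\hat z'$ with covariance at most $\nu I$. Take $X=\hat z^TB\hat z'$.

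### B.2 Reduction to two lemmas

The first lemma is proved in Appendix C.

**Lemma 1.** *Consider any state of the procedure, let $\|w\|\le1$, and put $\xi_j=\langle w,z_j\rangle$ for the features in that state. There is a strategy of cost at most $p/Q$ such that, on the final set, the law of $\xi_j$ has Lévy distance less than $1/Q$ from a possibly degenerate Gaussian law. In particular, on the final set, for all $a\ge4/Q$ and $b\ge0$,*
$$\mathrm P_j[|\xi_j|\le b]\ge a\quad\Longrightarrow\quad\mathrm P_j\Big[|\xi_j|>\frac{(b+1/Q)\log p}{a}\Big]\le\frac3Q.\tag{3}$$

Let $r_j=\langle v,x_j\rangle$, and define the *scale* $\lambda_j$ as the least integer $l\ge0$ with $|r_j|\le2^l\sigma$. The scale takes at most $2e^{p^c}$ values, so its entropy is at most $2p^c$.

Call a set *bad* if its inlier fraction is below $p^{-c}/2$. Call it *good* if it has Properties 2 and 3 of Theorem 2, and *undecided* if it is neither good nor bad.

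**Lemma 2.** *From every undecided set there is a strategy of finite cost, beginning with a Whiten move, for which the mutual information between $\lambda_J$ and the transcript is at least $K/p$ times the cost.*

We first deduce Theorem 2. Starting from $[N]$, apply Lemma 2 as long as the current set is undecided. The information gained in successive rounds sums to at most $2p^c$. The cost of any finite number of rounds is therefore at most
$$\Gamma=2p^{1+c}/K.$$
Each round costs at least $\log7$. Hence the process ends almost surely, with total cost at most $\Gamma$. We then perform Stop.

The expected inlier fraction of the final set is at least $p^{-c}$, so this set is good with probability at least $p^{-c}/2$. By Markov's inequality, $\log(N/|\mathcal Y|)$ exceeds $4p^c\Gamma$ with probability at most $p^{-c}/4$. Since $K=p^{1/22000}$ and $4c<1/22000$, we have
$$4p^c(\Gamma+3)\le p^{1-2c}.$$
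The guided run therefore has all three properties with probability $a\ge p^{-c}/4$.

By the chain rule, the relative entropy of the guided transcript with respect to the actual one is at most $\Gamma+\log7$. If $b$ is the success probability of the actual procedure, the data processing inequality gives
$$a\log(1/b)\le\Gamma+\log7+\log2.$$
Thus $b\ge e^{-p^{1-2c}}$. ∎

### B.3 Proof of Lemma 2

Let $\mathcal Y$ be undecided, and suppose the claim fails. Then every strategy beginning with Whiten satisfies
$$\mathrm I\le(K/p)\cdot\text{cost},\tag{4}$$
where $\mathrm I$ is the information about $\lambda_J$. In this proof, $\mathbb E_j$ and $\mathrm P_j$ refer to this initial set $\mathcal Y$.

After whitening,
$$\|y_j\|^2\le8p,\qquad\mathbb E_j[y_jy_j^T]+R=I,\qquad\mathrm P_j[\kappa_j<1]\le1/4.\tag{5}$$
For the last bound, note that $A$ only decreases during the move. An index whose weight was halved therefore ends with $\|y_j\|^2>4p$, whereas $\mathbb E_j\|y_j\|^2\le p$.

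Let $q$ be the least number $2^l\sigma$, $l\ge0$, for which $\mathcal T=\{j\in\mathcal Y:|r_j|>q\}$ has proportion at most $\eta$. Membership in $\mathcal T$ is a function of the scale. Because $\mathcal Y$ is undecided,
$$q>Q\sigma,\qquad\mathrm P_j[|r_j|>q/2]>\eta,\qquad\mathrm P_j[|r_j|\le\sigma]\ge1/K.\tag{6}$$
For $\mathcal S\subseteq\mathcal Y$ write $C_{\mathcal S}=\mathbb E_j[1_{\mathcal S}(j)y_jy_j^T]$.

**Step 1: For $K^{-5}\le\rho\le1$, at most $K^3/\rho^2$ eigenvalues of $C_{\mathcal T}$ exceed $\rho$.**

Let $P$ project onto the span of the corresponding eigenvectors, and suppose its rank is $k\ge1$. Put $\psi_j=\|Py_j\|^2$. Then $\mathbb E_j\psi_j\le k$ and $\mathbb E_j[1_{\mathcal T}\psi_j]\ge\rho k$. Indices with $\psi_j<k$ contribute at most $\eta k\le\rho k/2$ to the latter average. By dyadic decomposition, some $\Lambda\in[k,8p]$ satisfies
$$\mu:=\mathrm P_j[j\in\mathcal T,\ \psi_j\ge\Lambda]\ge\frac{\rho k}{4\Lambda\log_2(16p)}.$$

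Apply (2) with $B=P$ and $t=\lceil10^4p\sqrt k/\Lambda\rceil$. By Chebyshev's inequality, the test $X\ge\Lambda/2$ accepts with probability at least $0.9$ if $\psi_J\ge\Lambda$, and with probability at most $0.1$ if $\psi_J\le\Lambda/4$. A majority vote over $O(\log p)$ repetitions reduces both errors to $1/(8p)$. The total cost is $O(p\sqrt k\log p/\Lambda)$.

Let $E$ be the event that the vote accepts. Then $\mathrm P[E,\,J\in\mathcal T]\ge\mu/2$ and $\mathrm P[E]\le5k/\Lambda$. The variational formula for relative entropy, with test function $1_E1_{\mathcal T}(J)$, gives
$$\mathrm I\ge\frac\mu2-\log\big(1+(e-1)\eta\,\mathrm P[E]\big)\ge\frac\mu2-\frac{10\eta k}{\Lambda}\ge\frac\mu4.$$
Comparison with (4) yields $\sqrt k=O(K\log^2p/\rho)$, which proves the assertion.

**Step 2: There is $\mathcal T_1\subseteq\mathcal T$ of proportion at most $K^{-57}$ with $\|C_{\mathcal T\setminus\mathcal T_1}\|\le3K^{-5}$.**

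Fix a unit vector $w$ and put $\xi_j=\langle w,y_j\rangle$. Whiten and apply Lemma 1. The cost is at most $2p/Q$, so (1) and (4) give $\mathbb E\delta\le K^{-99}$ for the law of the scale.

Let $s^2$ be the mean of $\xi_j^2$ on the final set. By (5), $\mathbb Es^2\le1$. Apply (3) with $a=3/4$ and $b=2s$. All but a fraction $3/Q$ of the final set satisfies $|\xi_j|\le2(2s+1)\log p$. Also, $\mathcal T$ has proportion at most $\eta+\delta$ in the final set. Averaging over the transcript,
$$\mathbb E_j\big[1_{\mathcal T}\min(\xi_j^2,K^{70})\big]\le O(\eta\log^2p)+K^{70}(K^{-99}+3/Q)\le K^{-19}.\tag{7}$$

Now let $w_1,\dots,w_k$ be orthonormal eigenvectors for the eigenvalues of $C_{\mathcal T}$ above $K^{-5}$, and let $P$ project onto their span. By Step 1, $k\le K^{13}$. Define
$$\mathcal T_1=\{j\in\mathcal T:\langle w_l,y_j\rangle^2>K^{70}\text{ for some }l\}.$$
Markov's inequality bounds its proportion by $K^{-57}$. Summing (7) over the $w_l$ gives $\|PC_{\mathcal T\setminus\mathcal T_1}P\|\le K^{-6}$. The compression of $C_{\mathcal T\setminus\mathcal T_1}$ to the kernel of $P$ has norm at most $K^{-5}$. As the matrix is positive semidefinite, its norm is at most $2K^{-6}+2K^{-5}\le3K^{-5}$.

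**Step 3: A guided Trim move makes $r_j/q$ a linear form of small norm.**

Perform Trim, drawing the $n$ indices uniformly from $\mathcal Y\setminus\mathcal T_1$. The relative entropy of this choice is at most $2nK^{-57}\le4pK^{-48}$. With probability at least $0.9$, the following three statements hold.

(i) $M_\emptyset\succeq\frac78I-C_{\mathcal T}$. This follows from Lemma 4 and $\mathbb EM_\emptyset\succeq I-C_{\mathcal T}$.

(ii) The set $\mathcal A_0=\{s:j_s\in\mathcal T\}$ is admissible. This follows from Step 2, Lemma 4, and the scalar Chernoff bound.

(iii) For all $u$, the proportions of indices with $|\langle u,y_j\rangle|>K^3$ in the sample and in $\mathcal Y$ differ by $O(K^{-9/2})$. This follows from Lemma 5 and the size of $\mathcal T_1$.

Assume (i)–(iii). By (i) and Step 1 with $\rho=3/8$, we have $k=\dim W\le K^4$, so the move is carried out in full.

Each $u_l$ belongs to $\mathcal E_{\mathcal A_l}$ for some admissible $\mathcal A_l$. Hence $|\langle u_l,y_j\rangle|>K^3$ on at most a fraction $2\eta+2K^{-6}$ of the sample. By (iii) and (5), $\mathcal G$ has proportion at least $3/4-O(K^{-1/2})\ge1/2$.

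Put $u_0=A^{1/2}v/q$. Then
$$\langle u_0,y_j\rangle=\sqrt{\kappa_j}\,r_j/q,\qquad u_0^TRu_0=\sigma^2/q^2\le1,$$
so $u_0\in\mathcal E_{\mathcal A_0}$. Thus $P_Wu_0$ is a combination of the semi-axes of $P_W\mathcal E_{\mathcal A_0}$ with coefficient vector of norm at most one. By Cramer's rule and maximality of the determinant, each semi-axis is a combination of $P_Wu_1,\dots,P_Wu_k$ with coefficients in $[-1,1]$. It follows that
$$u_0=u'+\sum_{l=1}^ka_lu_l,\qquad u'\in W^\perp,\qquad|a_l|\le\sqrt k.$$

Let $\mathcal A=\mathcal A_0\cup\dots\cup\mathcal A_k$. Admissibility and $u'\in W^\perp$ give
$$u'^TM_{\mathcal A}u'\ge\big(\tfrac12-4(k+1)K^{-5}\big)\|u'\|^2\ge\tfrac14\|u'\|^2.$$
On the other hand, $u_l^TM_{\mathcal A}u_l\le2$ for $0\le l\le k$. The triangle inequality gives
$$(u'^TM_{\mathcal A}u')^{1/2}\le\sqrt2(1+k^{3/2}),$$
and hence $\|u'\|\le3K^6$.

The vector $w=K^{-7}(u',a_1,\dots,a_k)$ therefore has norm at most one. For $j\in\mathcal G$, the new features satisfy
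$$\langle w,z_j\rangle=r_j/(qK^7).\tag{8}$$

**Step 4: Contradiction.**

Consider the strategy that whitens and performs the guided Trim move. If (i)–(iii) hold and $J\in\mathcal G$, it continues with Lemma 1 for the vector $w$ in (8). Otherwise it ends. It continues with probability at least $0.45$, and its total cost is at most $pK^{-47}$.

By (1) and (4), $\mathbb E\delta\le K^{-23}$. So, with positive probability, the strategy continues and $\delta\le K^{-21}$. By (6), the final set then has inlier fraction at least $1/(2K)$, and at least a fraction $\eta/2$ of it satisfies $|r_j|>q/2$.

By (6) and (8), inliers satisfy $|\langle w,z_j\rangle|\le1/Q$. Apply (3) with $a=1/(2K)$ and $b=1/Q$. All but a fraction $3/Q$ of the final set satisfies
$$|r_j|\le4qK^8(\log p)/Q<q/2.$$
Since $3/Q<\eta/2$, this is a contradiction. ∎

## Appendix C: Proof of Lemma 1

We keep $\xi_j$ fixed and write $\zeta_j=\langle w,z_j\rangle$ for the *current* features. Every vector eliminated below is computed within the span of the features, so these vectors are orthonormal. Each eliminated coordinate varies by at most $p^{-2}$ on $\mathcal Y$. As $p^{-2}\sqrt{2p}\le1/p$,
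$$\xi_j-\zeta_j\text{ is within }1/p\text{ of a constant on the current set.}\tag{9}$$

For a frequency $\omega$, define on the current set
$$f_j=e^{\mathrm i\omega\zeta_j},\qquad\phi(\omega)=\mathbb E_jf_j,\qquad\tau^2=\mathbb E_j\zeta_j^2,$$
$$D(\omega)=\mathbb E_j[(f_j-\phi(\omega))z_jz_j^T],\qquad\Psi(\omega)=\mathbb E_j[\zeta_jf_j]-\mathrm i\omega\tau^2\phi(\omega).$$
The function $\Psi$ is the defect in Stein's identity and vanishes for a centered Gaussian law.

The strategy proceeds in rounds. Each round performs a Threshold move, followed by the first applicable case below.

(a) If $\|\Sigma\|>Q^2$, perform Deflate.

(b) If $\|D(\omega)\|_F^2>pQ^{-14}$ for some $\omega\in\Omega$, perform $2\lceil\sqrt p\rceil$ Hash moves.

(c) If $|\Psi(\omega)|>Q^{-4}$ for some $\omega\in\Omega$, perform Fourier with this $\omega$ and with $g\sim\mathcal N(\gamma w,I)$, where $\gamma=\sqrt p/Q^9$.

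(d) Otherwise, end.

**Case (a).** The quantity $\|z_J\|^2\le9p$ never increases, and here it decreases by more than $Q^2$ in conditional expectation. The expected number of these rounds is at most $9p/Q^2$.

**Case (b).** Since (a) does not apply, $\|\Sigma\|\le Q^2$ and $\|\Sigma\|_F^2\le9pQ^2$. Consequently,
$$\|D\|\le2Q^2,\qquad\|D\|_F^2\le4\|\Sigma\|_F^2\le36pQ^2.$$
Apply (2) with $B=\overline D$. Then $\mathbb E|X|^2=O(p^2Q^4)$ and $\mathbb E[(f_J-\phi)X]=\|D\|_F^2$.

Let $\tilde\phi$ be the mean of $f_j$ on the set left after the Hash moves. Since $X$ is a function of the transcript, the Cauchy–Schwarz inequality gives
$$p^2Q^{-28}\le\|D\|_F^4\le\mathbb E|\tilde\phi-\phi|^2\cdot O(p^2Q^4).$$

By (9), $f_j$ is within $2Q^2/p$ of a function of $\lfloor p\xi_j\rfloor$ of modulus one. Hence $|\tilde\phi-\phi|\le2\delta+4Q^2/p$, where $\delta$ refers to the law of $\lfloor p\xi_j\rfloor$. By (1), the entropy of this variable drops by at least $Q^{-33}$ in conditional expectation. It starts below $2\log p$ and never increases in expectation. The expected number of these rounds is therefore at most $2Q^{33}\log p$.

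**Case (c).** Write $g=\gamma w+h$ with $h$ standard Gaussian. Note that $\theta\gamma=\omega$ and $\theta^2\le Q^{22}/p$. Define $\chi_j$ by
$$\exp(\mathrm i\theta\langle h,z_j\rangle+\theta^2\|z_j\|^2/2)=1+\mathrm i\theta\langle h,z_j\rangle+\chi_j.$$
With $s_{jj'}=\langle z_j,z_{j'}\rangle$, Gaussian integration gives
$$\mathbb E\chi_j=0,\qquad\mathbb E[\chi_jh]=0,\qquad\mathbb E[\chi_j\overline{\chi_{j'}}]=e^{\theta^2s_{jj'}}-1-\theta^2s_{jj'}.$$

Consider the vector
$$V=F-\mathrm i\theta\phi\Sigma g=\big(\mathbb E_j[z_jf_j]-\mathrm i\omega\phi\Sigma w\big)+\mathrm i\theta Dh+\mathbb E_j[z_jf_j\chi_j].$$
Its three terms are orthogonal in $L^2$, and $\mathbb E[w^TV]=\Psi(\omega)$. The first term has norm at most $Q+Q^4$. The second has mean square $\theta^2\|D\|_F^2\le Q^8$, as (b) does not apply. The third has mean square at most
$$\mathbb E_{j,j'}\Big[|s_{jj'}|\,\big|e^{\theta^2s_{jj'}}-1-\theta^2s_{jj'}\big|\Big].$$

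Pairs with $|s_{jj'}|<pQ^{-40}$ contribute at most $\theta^4pQ^{-40}\|\Sigma\|_F^2\le9Q^6$. After the Threshold move, the other pairs have proportion below $e^{-Q^{23}}$. They contribute at most $9pe^{9Q^{22}-Q^{23}}\le1$. Altogether, $\mathbb E\|V\|^2\le6Q^8$.

The real and imaginary parts of $V$ lie in the eliminated subspace $U$, so $|w^TV|\le\|P_Uw\|\,\|V\|$. Therefore
$$\mathbb E\|P_Uw\|^2\ge\frac{|\Psi(\omega)|^2}{\mathbb E\|V\|^2}\ge\frac1{6Q^{16}}.$$
The subspaces $U$ of different rounds are orthogonal, and $\|w\|\le1$. The expected number of these rounds is thus at most $6Q^{16}$. Each Fourier move costs at most $\gamma^2/2+O(\log p)$.

**Threshold moves.** Call a pass through the loop a *hit* if $J$ lies in the neighborhood. A hit reduces $\|z_J\|^2$ by at least $pQ^{-80}/9$, so there are at most $81Q^{80}$ hits in the whole strategy.

A pass with hit probability $a\ge e^{-Q^{23}}$ contributes at most
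$$a\log(e/a)+3a\log p\le2aQ^{23}$$
to the cost. The expected sum of the hit probabilities is the expected number of hits. All passes together therefore cost $O(Q^{103})$.

**Total cost.** The expected number of rounds is finite, so the strategy ends almost surely. Since $p=Q^{110}$, its cost is
$$O\big(pQ^{-2}\log p+\sqrt p\,Q^{33}\log p+Q^{16}(pQ^{-18}+\log p)+Q^{103}\big)\le p/Q.$$

**The final set.** At the end, $\tau\le Q$, so $|\Psi'|\le3Q^5$ on $[0,Q^2]$. The bound on the grid $\Omega$ hence extends to $|\Psi|\le2Q^{-4}$ on this interval. Solving
$$\phi'(\omega)=-\omega\tau^2\phi(\omega)+\mathrm i\Psi(\omega),\qquad\phi(0)=1,$$
gives $|\phi(\omega)-e^{-\omega^2\tau^2/2}|\le2\omega Q^{-4}$ there. By Lemma 3 with $T=Q^2$, the law of $\zeta_j$ is within Lévy distance $O(Q^{-2}\log Q)$ of $\mathcal N(0,\tau^2)$. By (9), the law of $\xi_j$ is at distance less than $1/Q$ from that of a Gaussian variable $G$ of variance $\tau^2$.

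It remains to prove (3). Put $\epsilon=1/Q$. The mass of an interval under either law is at most $2\epsilon$ plus the mass of its $\epsilon$-enlargement under the other. The premise of (3) thus gives $\mathrm P[|G|\le b+\epsilon]\ge a/2$. Bounding the Gaussian density yields $\tau\le2(b+\epsilon)/a$.

The interval of radius $\tau\sqrt{2\log p}$ about $\mathbb EG$ has Gaussian mass at least $1-2/p>1-a/2$, so it meets $[-b-\epsilon,b+\epsilon]$. Its $\epsilon$-enlargement is therefore contained in $\{t:|t|\le(b+\epsilon)(\log p)/a\}$. This enlargement contains $\xi_j$ for at least a fraction $1-3\epsilon$ of the final set. ∎

## Appendix D: Supplementary results

We use the following known results.

**Lemma 3** (Zolotarev [26]). *If two laws on $\mathbb R$ have characteristic functions $\phi_1,\phi_2$, then, for $T\ge2$, their Lévy distance is*
$$O\Big(\int_0^T\frac{|\phi_1(\omega)-\phi_2(\omega)|}{\omega}\,d\omega+\frac{\log T}T\Big).$$

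**Lemma 4** (matrix Bernstein inequality [27]). *Let $X_1,\dots,X_n$ be i.i.d. positive semidefinite $p\times p$ matrices with $\|X_s\|\le8p$ and $\|\mathbb EX_s\|\le\mu$. For $0<t\le1$,*
$$\mathrm P\Big[\Big\|\frac1n\sum_sX_s-\mathbb EX_1\Big\|\ge t\mu\Big]\le2p\,e^{-t^2\mu n/(32p)}.$$

**Lemma 5** (uniform convergence [28, Section 8.3]). *The sets $\{y\in\mathbb R^p:|\langle u,y\rangle|>t\}$ form a class of VC dimension $O(p)$. Hence, for $n$ independent draws from any distribution on $\mathbb R^p$, with probability at least $0.99$, the empirical frequencies of all these sets are within $O(\sqrt{p/n})$ of their probabilities.*
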